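# A KOMLÓS–MAJOR–TUSNÁDY THEOREM FOR k-DIMENSIONAL DENSITY ESTIMATES

Claude

*Autonomous unpublished manuscript*

A sample is drawn from a law whose density on a k-dimensional cube is bounded above and away from zero. Its empirical process is coupled with a Brownian bridge with error $O(n^{-1/2}\log n)$, uniformly over functions on the cube whose derivatives up to order $k$ are bounded in $L^1$. For $k=1$ this is the theorem of Komlós, Major and Tusnády. The same coupling approximates the normalized kernel density estimate with error $O((nb^k)^{-1/2}\log n)$, for all bandwidths $n^{-1/k}\le b\le1$ at once, if the weight function is Hölder continuous, has bounded support and has $k/2$ square integrable derivatives. Neither the logarithm nor the orders $k$ and $k/2$ can be lowered.

*Key words and phrases.* Strong approximation, k-dimensional density estimates, maximal deviation, conditional quantile transformation.

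**1. Introduction.** Let $X_1,X_2,\dots$ be independent observations in $R^k$ with common law $P$. A weight function $w$ and a bandwidth $b$ give the estimate

$$f_n(x)=\frac1{nb^k}\sum_{j=1}^n w\Big(\frac{x-X_j}{b}\Big)\tag{1}$$

of the density $f$. Rosenblatt [13] found the limit law of the maximum modulus of

$$Y_n(x)=\{nb^k/f(x)\}^{1/2}\,(f_n(x)-Ef_n(x))\tag{2}$$

by replacing $Y_n$ with a Gaussian field. In one dimension the replacement costs only $O((nb)^{-1/2}\log n)$, because of the following result of Komlós, Major and Tusnády [9].

THEOREM A. *The sample distribution function $F_n$ of $n\ge2$ independent uniform variables on $[0,1]$ can be coupled with a Brownian bridge $B_n$ so that, for an absolute constant $C$ and all $t\ge0$,*

$$P\big[\sup_x|n(F_n(x)-x)-n^{1/2}B_n(x)|>C(\log n+t)\big]\le e^{-t}.$$

For $k>1$ Rosenblatt had to use a much weaker approximation of Csörgő and Révész [6], and he noted the lack of a best possible counterpart of Theorem A. Tusnády [15] later obtained the rate $n^{-1/2}\log^2n$ for the distribution function in the plane. Beck [2] proved the lower bound $n^{-1/2}(\log n)^{(k-1)/2}$, so the literal analogue of Theorem A is false for $k\ge4$.

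The dyadic method of [9] was extended to classes of sets and functions by Massart [10], Koltchinskii [8] and Rio [11]. For the field (2) with $k\ge2$, Rio's bound has leading term $(nb^k)^{-1/(2k)}(\log n)^{1/2}$. Cattaneo and Yu [4] improved this for Lipschitz $w$ to

$$(nb^k)^{-1/k}(\log n)^{1/2}+(nb^k)^{-1/2}\log n .\tag{3}$$

This is the one-dimensional rate when $k=2$. They left $k\ge3$ open, observing that projections of higher order than Haar's seemed necessary and that no coupling was available for them. A recent review of these and other couplings is in [3, Appendix E].

We construct such a coupling and obtain the one-dimensional rate for every $k$. Put $I=[0,1]^k$; any other cube reduces to this one by a change of scale. The following is assumed throughout.

$C_1$. On $I$ the law $P$ has a density $f$ with $0<f_0\le f\le f_1<\infty$.

No smoothness of $f$ is required, and nothing is required outside $I$. Functions on $I$ are extended by zero. A Brownian bridge is a centered Gaussian process $B(h)$, $h\in L^2(I)$, with the covariances of the variables $h(X_1)$. Suprema refer to separable versions. Write

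$$S_n(h)=\sum_{j=1}^n\{h(X_j)-Eh(X_j)\},\qquad D_n(h)=S_n(h)-n^{1/2}B_n(h),\tag{4}$$

and let $\|h\|_{k,1}=\sum_{|\alpha|\le k}\int_I|\partial^\alpha h|$. A function with $\|h\|_{k,1}<\infty$ is taken to be continuous on $I$.

THEOREM 1. *Assume $C_1$. For each $n\ge2$ the sample can be coupled with a Brownian bridge $B_n$ so that*

$$P\Big[\sup_{\|h\|_{k,1}\le1}|D_n(h)|>C(\log n+t)\Big]\le e^{-t},\qquad t\ge0,\tag{5}$$

*where $C$ depends only on $k,f_0,f_1$.*

For $k=1$ and uniform $P$ this is Theorem A, since indicators of intervals are limits of functions of bounded norm. For every $k$, the $L^1$ norms of the $k$th derivatives are unchanged by dilation. So if $w$ has bounded support and $k$ continuous derivatives, as in [13], then (5) approximates (2) with error

$$O\big((nb^k)^{-1/2}\log n\big),\tag{6}$$

simultaneously for all $x$ and $b$ whose windows lie in $I$. Theorem 2 shows that, for Hölder continuous $w$ of bounded support and $nb^k\ge1$, $k/2$ square integrable derivatives already suffice. Theorems 3 and 4 show that the logarithm and the two orders of smoothness cannot be lowered.

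The construction follows the dyadic scheme of [9], with Haar functions replaced by piecewise polynomials as in Alpert's bases [1]. Each cube then carries a vector of moments, some integer valued and some not. These are made Gaussian one at a time by Rosenblatt's transformation [12], a device used by Einmahl [7] and Zaitsev [16] for sums of random vectors.

Besides standard inequalities, two published results are needed. The first is due to Stein and Wainger [14, Proposition 2.1], and the second to Chernozhukov, Chetverikov and Kato [5, Corollary 2.1].

THEOREM B. *Let $K$ be a convex subset of a fixed ball in $R^k$, let $u$ be continuously differentiable on the ball, and let $p(x)=\sum_{1\le|\alpha|\le k}\lambda_\alpha x^\alpha$ have real coefficients. Then*

$$\Big|\int_Ke^{ip}u\,dx\Big|\le C|\lambda|^{-1/k}\sup(|u|+|\nabla u|),$$

*where $C$ depends only on $k$ and the ball.*

THEOREM C. *Let $M<\infty$ be the supremum of the modulus of a separable centered Gaussian process with unit variances. Then $P[|M-u|\le\varepsilon]\le4\varepsilon(EM+1)$ for all $u$ and all $\varepsilon>0$.*

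The letters $c,C$ denote positive constants that may change from line to line.

**2. The coupling on one cube.** Let $g$ be a probability density on $I$ with $a^{-1}\le g\le a$. Inner products and norms of functions in this section are those of $L^2(g)$. Let $V$ be the space of polynomials of degree less than $k$. Let $V'$ consist of the functions that agree with such a polynomial on each of the $2^k$ dyadic cubes of side $\frac12$. The pair $(U,U')$ is either $(\text{constants},V)$ or $(V,V')$.

Let $\Pi$ be a Poisson process with intensity $Ng$, and define $\xi\in U'$ by

$$\langle\xi,\varphi\rangle=N^{-1/2}\Big(\int\varphi\,d\Pi-N\int\varphi g\Big),\qquad\varphi\in U'.$$

Write $\xi=\xi^\circ+\eta$ with $\xi^\circ\in U$ and $\eta\in U'\ominus U$. The supremum norm and the $L^2(g)$ norm are equivalent on $V'$, uniformly in $g$. Bernstein's inequality therefore gives

$$P[|\xi|>u]\le C\exp\{-c\min(u^2,uN^{1/2})\}.\tag{7}$$

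LEMMA. *The vector $\xi$ can be coupled with a standard Gaussian vector $\zeta$ in $U'\ominus U$, independent of $\xi^\circ$, so that $e=N^{1/2}(\eta-\zeta)$ satisfies*

$$P[|e|>C(1+|\xi|^2)]\le C\exp(-cN),\qquad E\exp(c|e|)\le C.\tag{8}$$

*The constants depend only on $k$ and $a$.*

PROOF. For bounded $N$ take $\zeta$ independent of $\xi$. So let $N$ be large, and put $\varepsilon=N^{-1/2}$.

*Coordinates.* List a basis $\varphi_1,\varphi_2,\dots$ of $V'$ as follows. First come the monomials of degree less than $k$, starting with $1$. Then come their products with the indicator of each small cube except the last. Both $U$ and $U'$ are spanned by initial segments of this list.

Put $T_i=\int\varphi_i\,d\Pi$, and call $i$ a lattice index if $\varphi_i$ is an indicator. Gram–Schmidt orthonormalization gives $\psi=A\varphi$, where $A$ is lower triangular with positive diagonal, and $A$ and $A^{-1}$ are uniformly bounded. The coordinates of $\xi$ are $\xi_i=\varepsilon\{A(T-ET)\}_i$.

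Represent $\Pi$ as the sum of two independent Poisson processes, the first with constant intensity $N/a$. Let $\Omega$ be the event that the first has at least $r=k(\dim V'+1)$ points in each small cube. Then $P(\Omega^c)\le Ce^{-cN}$.

*A local limit theorem.* Fix $d\le\dim U'$ and retain only the first $d$ coordinates. Set

$$\Lambda_d(\theta)=\int(e^{\theta\cdot\psi}-1-\theta\cdot\psi)\,g .$$

For $|\theta|\le1$ its Hessian is $\mathrm{Id}+O(|\theta|)$. Hence for $|v|\le c$ the equation $\nabla\Lambda_d(\theta)=v$ has a solution $\theta(v)=v+O(|v|^2)$. The Legendre transform $\Lambda_d^*$ has gradient $\theta(v)$ and Hessian $\mathrm{Id}+O(|v|)$.

Use counting measure for lattice coordinates and Lebesgue measure for the others. We claim that, given $\Omega$, the vector $T$ has a continuous density $p_d$, and that at a point where $\xi=z$ with $|z|\le c/\varepsilon$,

$$p_d=(2\pi N)^{-d/2}A_{11}\cdots A_{dd}\,\exp\{-N\Lambda_d^*(\varepsilon z)+O(\varepsilon(1+|z|))\}.\tag{9}$$

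To prove this, let $P_\theta$ be the law obtained by multiplying both intensities by $e^{\theta\cdot\psi}$, where $|\theta|\le1$. Write $g_\theta=ge^{\theta\cdot\psi}$. Still $P_\theta(\Omega^c)\le Ce^{-cN}$. We invert

$$\chi(\tau)=E_\theta[\exp\{i\tau\cdot(T-E_\theta T)\};\,\Omega],$$

where $\tau_i\in[-\pi,\pi]$ for lattice indices and $\tau_i\in R$ otherwise. Put $h_\tau=\tau\cdot\varphi$.

Suppose $|\tau|$ exceeds a large constant $R$. On some small cube, $h_\tau$ has a nonconstant monomial with coefficient at least $c|\tau|$ in modulus. By Theorem B, the mean $\kappa$ of $e^{ih_\tau}$ on that cube, with weight $e^{\theta\cdot\psi}$, satisfies $|\kappa|\le C|\tau|^{-1/k}\le\frac12$. The function $\chi$ factors over the cubes and the two processes, and each factor has modulus at most one. If $m\asymp N$ is the mean number of points of the first process in the chosen cube, then

$$|\chi(\tau)|\le e^{-m}\sum_{l\ge r}\frac{(m|\kappa|)^l}{l!}\le(m|\kappa|)^re^{-m/2}\le C|\tau|^{-r/k}e^{-cN}.$$

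Since $r/k>d$, the function $\chi$ is integrable. So a continuous density exists, and the region $|\tau|>R$ contributes $O(e^{-cN})$ to it.

If $h_\tau\in2\pi Z$ almost everywhere, then $\tau=0$. This is seen by looking first at the last small cube and then at the others. Compactness and linear independence thus give $\int(1-\cos h_\tau)\,dx\ge c|\tau|^2$ for $|\tau|\le R$. In that region, since $g_\theta\ge c$,

$$\begin{aligned}\chi(\tau)&=\exp\Big\{N\int(e^{ih_\tau}-1-ih_\tau)g_\theta\Big\}+O(e^{-cN})\\&=\exp\Big\{-\tfrac12N\int h_\tau^2g_\theta\Big\}+O\big(N|\tau|^3e^{-cN|\tau|^2}+e^{-cN}\big).\end{aligned}$$

On integrating, the density of $P_\theta[T\in\cdot\,;\Omega]$ at $E_\theta T$ is found to be

$$(2\pi N)^{-d/2}A_{11}\cdots A_{dd}\,\{1+O(\varepsilon+|\theta|)\}.$$

Take $\theta=\theta(\varepsilon z)$, so that $E_\theta T$ is the point in question. At that point $dP/dP_\theta=\exp\{-N\Lambda_d^*(\varepsilon z)\}$. This proves (9).

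*Conditional densities.* Work conditionally on $\Omega$. Let $\dim U<d\le\dim U'$, and condition also on $(\xi_1,\dots,\xi_{d-1})=x$. For $|x|\le c/\varepsilon$, let $\theta$ solve $\nabla\Lambda_{d-1}(\theta)=\varepsilon x$, and define $y_0$ by

$$\nabla\Lambda_d(\theta,0)=(\varepsilon x,\varepsilon y_0).$$

For other $x$ put $y_0=0$. Orthogonality of the $\psi_i$ gives $y_0=O(\varepsilon|x|^2)$. At $(\varepsilon x,\varepsilon y_0)$, the function $\Lambda_d^*$ equals $\Lambda_{d-1}^*(\varepsilon x)$ and its last partial derivative vanishes. Therefore

$$N\{\Lambda_d^*(\varepsilon x,\varepsilon y)-\Lambda_{d-1}^*(\varepsilon x)\}=\tfrac12(y-y_0)^2\{1+O(\varepsilon(|x|+|y|))\}.\tag{10}$$

Let $Y=\xi_d-y_0$. If $d$ is a lattice index, $Y$ lies conditionally on a lattice of span $\varepsilon A_{dd}$. In that case add to $Y$ an independent variable, uniform on the centered interval of that length. In either case $Y$ now has a conditional density $q$, with distribution function $F$.

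Let $\Phi$ be the standard normal distribution function. Forming $p_d/p_{d-1}$ from (9) and (10), we obtain

$$\Big|\log\frac{q(y)}{\Phi'(y)}\Big|\le\delta(y)(1+y^2),\qquad\delta(y)=K\varepsilon(1+|x|+|y|),\tag{11}$$

for $|x|,|y|\le H=c_1/\varepsilon$ and a constant $K$. Choose $c_1$ so small that $\delta\le\frac18$ in this range.

Set $\zeta_d=\Phi^{-1}(F(Y))$. This variable is standard normal and is independent of the preceding coordinates and uniform variables. Hence, given $\Omega$, the vector $\zeta=\sum_d\zeta_d\psi_d$ is standard Gaussian and independent of $\xi^\circ$. On $\Omega^c$ take $\zeta$ to be an independent standard Gaussian vector. Both properties then hold unconditionally.

*Quantiles.* Let $c_2$ be a sufficiently small constant, and let $|x|\le c_2/\varepsilon$. By (7) and Markov's inequality,

$$P[|Y|>H\mid x]\le e^{-cN},$$

except for a set of $x$ of probability at most $Ce^{-cN}$. Here $c$ does not depend on $c_2$. Take $x$ outside that set, and let $0\le y\le c_2/\varepsilon$.

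Let $G$ be standard normal conditioned on $G>y$, and put $\mathcal E=(G^2-y^2)/2$. Then $P[\mathcal E>u]\le e^{-u}$. On $\{G\le H\}$, the quantity

$$\Theta=\delta(G)(1+G^2)-\delta(y)(1+y^2)$$

satisfies

$$0\le\Theta\le\delta(G)(1+3\mathcal E),\qquad\delta(G)\le\min\{\tfrac18,\ \delta(y)(1+(2\mathcal E)^{1/2})\}.$$

It follows that $E[|e^{\pm\Theta}-1|;\,G\le H]\le C\delta(y)$. For small $c_2$, the masses of $F$ and $\Phi$ beyond $H$ are $O(e^{-cN})$ times $1-\Phi(y)$. Integration of (11) now gives

$$\Big|\log\frac{1-F(y)}{1-\Phi(y)}\Big|\le C\delta(y)(1+y^2).$$

The derivative of $-\log(1-\Phi)$ is at least $c(1+y)$ within distance $(1+y)/2$ of $y$. Since $\delta(y)$ is small,

$$|\Phi^{-1}(F(y))-y|\le C\delta(y)(1+y).$$

Negative $y$ are treated in the same way. Recall that $y_0=O(\varepsilon|x|^2)$. We conclude that, outside an event of probability at most $Ce^{-cN}$,

$$|\xi|\le c_2N^{1/2}\quad\text{and}\quad|e|\le C(1+|\xi|^2).$$

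This is the first part of (8).

Where these two inequalities hold, (7) bounds the contribution to $E\exp(c|e|)$. On the exceptional event use the Schwarz inequality together with

$$E\exp\{\lambda N^{1/2}(|\xi|+|\zeta|)\}\le C\exp(C\lambda^2N),\qquad0\le\lambda\le1,$$

taking $\lambda$ small. This gives the second part. ∎

**3. Construction of the bridge.** We first treat a Poisson process $\Pi$ on $I$ with intensity $\mu(dx)=nf(x)\,dx$. Write $Z(h)=\int h\,d(\Pi-\mu)$.

A dyadic cube $Q$ of level $j\ge0$ has side $2^{-j}$ and mass $N_Q=\mu(Q)\asymp n2^{-kj}$. Inner products and norms on $Q$ refer to the probability measure $\mu/N_Q$. After rescaling, the lemma applies on $Q$ with $a=f_1/f_0$ and the pair $(V,V')$. It gives a joint law for $(\xi_Q,\zeta_Q)$. Draw $\zeta_Q$ from its conditional law given $\xi_Q$, using a fresh auxiliary random variable, and put

$$e_Q=N_Q^{1/2}(\eta_Q-\zeta_Q).$$

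Count $I$ once more as a cube of level $-1$, denoted by $*$, and treat it in the same way with the pair $(\text{constants},V)$.

Within one level the $e_Q$ are independent and centered. Moreover, *all the $\zeta_Q$ are independent of one another and of $\Pi(I)$.* Indeed, let $\mathcal F_j$ be generated by the $\xi_Q^\circ$ of level $j$ and the auxiliary variables of earlier levels. The count $\Pi(I)$ and the earlier $\zeta_Q$ are $\mathcal F_j$-measurable, because a polynomial restricts to a polynomial. The $\zeta_Q$ of level $j$ are independent of one another and of $\mathcal F_j$, by the lemma and the independence of $\Pi$ on disjoint cubes.

Let $\pi_j$ be the orthogonal projection in $L^2(\mu)$ onto the functions that are polynomials of degree less than $k$ on each cube of level $j$. Let $\pi_{-1}h=\bar h$ be the mean of $h$ on $I$. For $Q$ of level $j$, let $\Delta_Qh$ be the restriction of $(\pi_{j+1}-\pi_j)h$ to $Q$. Then

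$$W(h)=\sum_QN_Q^{1/2}\langle\Delta_Qh,\zeta_Q\rangle$$

is a linear Gaussian process with variance $\int(h-\bar h)^2d\mu$, independent of $\Pi(I)$. For every $J\ge0$, the error $R(h)=Z(h-\bar h)-W(h)$ has the expansion

$$R(h)=\sum_{-1\le\operatorname{level}Q<J}\langle\Delta_Qh,e_Q\rangle+Z(h-\pi_Jh)-W(h-\pi_Jh).\tag{12}$$

We now pass to a sample of size $n$. Let $p=P(I)$. Reweight the probability by a function of $\Pi(I)$ so that this count becomes binomial $(n,p)$. The weight is at most $e^nn!/n^n\le3n^{1/2}$. Under the new law $\Pi$ is distributed as the part of the sample that falls in $I$, and it can be completed to a full sample. The process $W$ keeps its law and stays independent of the count.

By Theorem A, we can use the count and fresh randomness to produce a centered normal variable $\Gamma$, of variance $np(1-p)$, such that

$$P[|\Pi(I)-np-\Gamma|>C(\log n+t)]\le e^{-t}.$$

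If $p=1$, simply take $\Gamma=0$. Define $n^{1/2}B_n(h)=W(h)+\bar h\Gamma$. This has variance $n\operatorname{Var}h(X_1)$, so $B_n$ is a Brownian bridge, and

$$D_n(h)=R(h)+\bar h\,(\Pi(I)-np-\Gamma).\tag{13}$$

For a uniformly bounded class of functions it is therefore enough to estimate $R$ in the Poisson model. We do so outside an event of probability at most $n^Ce^{-L}$, where $L=t+C'\log n$. A large constant $C'$ absorbs both $n^C$ and the weight $3n^{1/2}$.

PROOF OF THEOREM 1. Let $\|h\|_{k,1}\le1$, and put $\nu(dx)=\sum_{|\alpha|=k}|\partial^\alpha h|\,dx$. The Sobolev inequality $\sup|h|\le C\|h\|_{k,1}$, Poincaré's inequality and scaling show that, on each cube $Q$, the function $h$ is uniformly within $C\nu(Q)$ of a polynomial of degree less than $k$. The projections $\pi_j$ reproduce such polynomials and are bounded in the supremum norm on each cube of level $j$. Hence, for $Q$ of level $j\ge0$,

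$$|\Delta_Qh|+\sup_Q|h-\pi_jh|\le C\nu(Q).\tag{14}$$

Let $I=Q_0\supset Q_1\supset\cdots$ denote a chain of cubes, one of each level. Since $\nu(I)\le1$, (12) and (14) give

$$|R(h)|\le C|e_*|+C\sup_{\text{chains}}\Big\{\sum_{j<J}|e_{Q_j}|+\Pi(Q_J)+N_{Q_J}+\sum_{j\ge J}N_{Q_j}^{1/2}|\zeta_{Q_j}|\Big\}.\tag{15}$$

The right side does not depend on $h$.

Let $K$ be a large constant, and let $J\ge0$ be the least integer with $n2^{-kJ}\le KL$. There are at most $Cn$ cubes of level at most $J$, and those of level less than $J$ have $N_Q\ge f_0KL$. By (7), (8), and the Poisson and chi-square tail bounds, all of the following hold outside an event of probability $Ce^{-L}$.

(i) At levels $0\le j<J$, $|\xi_Q|^2\le C_0L$ and $|e_Q|\le C_0(1+|\xi_Q|^2)$, with $C_0$ independent of $K$.

(ii) $|e_*|\le CL$, and $\Pi(Q)\le CL$ at level $J$.

(iii) $\sum_{j<J}|\zeta_{Q_j}|^2\le CL$ along every chain.

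(iv) $|\zeta_Q|^2\le C(L+j-J)$ at every level $j\ge J$.

By (ii) and (iv), every term of (15) except the first sum is at most $CL$. Suppose $J\ge1$, since otherwise that sum is empty.

Let $u_j$ be the element of the range of $\pi_j$ such that $Z(\varphi)=\int\varphi u_j\,d\mu$ on that range. On a cube $Q$ of level $j$ we have $u_j=N_Q^{-1/2}\xi_Q^\circ$ and $u_{j+1}=N_Q^{-1/2}\xi_Q$. Telescoping gives, on $Q_j$,

$$N_{Q_j}^{-1/2}\xi_{Q_j}=N_I^{-1/2}\xi_I^\circ+\sum_{i=0}^jN_{Q_i}^{-1/2}\eta_{Q_i}.$$

Each $\eta_{Q_i}$ has supremum norm at most $C|\eta_{Q_i}|$, and $N_{Q_j}/N_{Q_i}\le C2^{-k(j-i)}$. Young's convolution inequality yields

$$\sum_{j<J}|\xi_{Q_j}|^2\le C\Big(|\xi_I^\circ|^2+\sum_{j<J}|\eta_{Q_j}|^2\Big).\tag{16}$$

On the other hand, (i) implies

$$|\eta_Q|\le|\zeta_Q|+N_Q^{-1/2}|e_Q|\le|\zeta_Q|+C+CK^{-1/2}|\xi_Q|.\tag{17}$$

The constants in (16) and (17) do not depend on $K$. For large $K$, the last term of (17) can be absorbed into the left side of (16). Since $J\le CL$, (i) and (iii) then give $\sum_{j<J}|\xi_{Q_j}|^2\le CL$. By (i) again, $\sum_{j<J}|e_{Q_j}|\le CL$. ∎

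**4. Density estimates.** Let $w_{x,b}(y)=w((x-y)/b)$ for $y\in I$. If the window, that is, the support of $w((x-\cdot)/b)$, lies in $I$, then

$$S_n(w_{x,b})=nb^k(f_n(x)-Ef_n(x)).$$

When $P(I)=1$ this holds for every $x$. Write $\hat w$ for the Fourier transform. We use the following conditions.

$C_2$. The function $w$ has bounded support, is not identically zero, and is Hölder continuous with some exponent $\gamma>0$.

$C_3$. $\int|\omega|^k|\hat w(\omega)|^2d\omega<\infty$.

Rougher weight functions will be described by the condition

$$\int_{|\omega|>\rho}|\hat w(\omega)|^2d\omega\le C\rho^{-2s},\qquad\rho\ge1.\tag{18}$$

The proof of Theorem 1 used only the sizes of the $e_Q$. For a family with finitely many parameters we can also use their cancellation, and this halves the number of derivatives needed.

Assume $C_2$, and fix $h=w_{x,b}$ with $n^{-1/k}\le b\le1$. Let $o_Q$ be the root mean square distance on $Q$, for Lebesgue measure, from $h$ to the polynomials of degree less than $k$. Then $|\Delta_Qh|\le Co_Q$. With $Q$ ranging over level $j$, put

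$$\sigma_j^2=\sum_Qo_Q^2,\qquad\beta_j=\max_Qo_Q,\qquad\rho_j=2^jb.$$

By $C_2$, $\beta_j\le C\min(\rho_j^{k/2},\rho_j^{-\gamma})$, and so $\sum_j\beta_j\le C$.

Split $w((x-\cdot)/b)$ into its frequencies below and above $2^j$. Apply Poincaré's inequality of order $k$ to the first part on each cube, and approximate the second part by zero. Plancherel's theorem gives

$$\sigma_j^2\le C\rho_j^k\int\min(1,|\omega|/\rho_j)^{2k}\,|\hat w(\omega)|^2d\omega.\tag{19}$$

Now let $J$ be the least integer with $2^{kJ}\ge n$. At each level $0\le j<J$ the $e_Q$ are independent and centered, and they satisfy (8). By Bernstein's inequality,

$$\Big|\sum_{\operatorname{level}Q=j}\langle\Delta_Qh,e_Q\rangle\Big|\le C(\sigma_jL^{1/2}+\beta_jL)$$

except with probability $2e^{-L}$. The term of level $-1$ in (12) is at most $C|e_*|$. The last two terms of (12) have variance at most $C\sigma_J^2$, and $h-\pi_Jh$ is uniformly bounded. Thus, except with probability $C(J+1)e^{-L}$,

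$$|R(h)|\le C\Big(L+L^{1/2}\sum_{j=0}^J\sigma_j\Big).\tag{20}$$

Under $C_3$, summing (19) over $j$ gives $\sum_j\sigma_j^2\le C$. The sum in (20) is then at most $C(\log n)^{1/2}$. Under (18) with $s<k/2$, (19) gives $\sigma_j\le C\rho_j^{k/2-s}$. The sum is then at most $C(nb^k)^{1/2-s/k}$.

It remains to make the bound uniform. By $C_2$, for $0<u\le1$ the functions $w_{x,b}$ with $n^{-1/k}\le b\le1$ have a $u$-net in the supremum norm with at most $(n/u)^C$ members. It can be chosen so that each function is approximated by one whose bandwidth differs by a factor of at most two. Take $u=1/n$, apply (20) to each member, and pass to the sample by (13).

Moving to a neighbor in the net changes $S_n$ by at most $2$. By Dudley's entropy bound and Gaussian concentration, it changes $n^{1/2}B_n$ by at most $C(L/n)^{1/2}$, uniformly, except with probability $e^{-L}$. We have proved the following.

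THEOREM 2. *Assume $C_1$ and $C_2$, and let $B_n$ be the bridge of Section 3. Let $n\ge2$ and $t\ge0$. If $C_3$ holds, then with probability at least $1-e^{-t}$,*

$$|D_n(w_{x,b})|\le C(\log n+t)\quad\text{for all }x\text{ and all }n^{-1/k}\le b\le1.\tag{21}$$

*If instead (18) holds with $0<s<k/2$, the same is true with the bound*

$$C\{(nb^k)^{1/2-s/k}(\log n+t)^{1/2}+\log n+t\}.\tag{22}$$

*The constant depends only on $k,f_0,f_1,w$ and $s$.*

The coupling depends on neither $w$ nor $b$. Given an infinite sample, draw each $B_n$ from its conditional law given $X_1,\dots,X_n$, and take $t=2\log n$. Under $C_1$–$C_3$, the Borel–Cantelli lemma gives, almost surely,

$$Y_n(x)-\{b^kf(x)\}^{-1/2}B_n(w_{x,b})=O\big((nb^k)^{-1/2}\log n\big),\tag{23}$$

uniformly over $x\in I$ and $n^{-1/k}\le b\le1$ with windows in $I$. This replaces estimate (29) of [13].

A Lipschitz weight function of bounded support satisfies $C_3$ when $k\le2$, and satisfies (18) with $s=1$ for every $k$. So under $C_1$ the theorem also contains the rate (3), now uniformly in the bandwidth.

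COROLLARY. *Assume $C_1$–$C_3$. Take any nonempty set of pairs $(x,b)$ with windows in $I$ and $n^{-1/k}\le b_0\le b\le1$. Let $M_n$ be the supremum over this set of $|f_n(x)-Ef_n(x)|/\{\operatorname{Var}f_n(x)\}^{1/2}$. Let $M_n^*$ be the corresponding supremum for the centered Gaussian field with the same covariances. Then*

$$\sup_u|P[M_n\le u]-P[M_n^*\le u]|\le C(nb_0^k)^{-1/2}(\log n)^{3/2}.$$

PROOF. The function $w$ is not constant on its support, so the Schwarz inequality for $\int w$ is strict. Together with $C_1$ this gives $\operatorname{Var}w_{x,b}(X_1)\ge cb^k$. By (21), $|M_n-M_n^*|\le C(nb_0^k)^{-1/2}\log n$ except with probability $1/n$. Dudley's bound gives $EM_n^*\le C(\log n)^{1/2}$. Now apply Theorem C. ∎

**5. Lower bounds.** In the next theorem $D_n$ refers to an arbitrary coupling of the sample with a Brownian bridge. Put $N=nb^k$, and let $d_n(b)$ be the supremum of $|D_n(w_{x,b})|$ over the $x$ whose windows lie in $I$.

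Part (a) adapts the Erdős–Rényi argument for the sharpness of Theorem A. Part (c) is in the spirit of Beck's bound for balls [2]. Gaussian small ball estimates are also used for lower bounds in [17].

THEOREM 3. *Assume $C_1$ and $C_2$. The following hold for every sequence of couplings.*

*(a) If $f$ is continuous on $I$, there are $c,c'>0$ such that $P[d_n(b)\ge c\log n]\to1$ when $N=c'\log n$.*

*(b) If $f$ is continuous on $I$, $\int w^3\ne0$, and $b=n^{-\delta}$ with $1/(2k)<\delta<1/k$, then $P[d_n(b)\ge c\log n]\to1$ for some $c>0$.*

*(c) Suppose that, for some $0<s<k/2$, all $\omega\neq0$ and all large $\rho$,*

$$|\hat w(\omega)|\le C|\omega|^{-s-k/2},\qquad\int_{\rho\le|\omega|\le2\rho}|\hat w|^2\ge c\rho^{-2s}.\tag{24}$$

*Let $b\to0$ with $N\ge1$. Then for each $\varepsilon>0$ there is $c_\varepsilon>0$ such that*

$$\liminf_nP[d_n(b)\ge c_\varepsilon N^{1/2-s/k}]\ge1-\varepsilon.$$

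PROOF OF (a) AND (b). Choose $m\asymp b^{-k}$ points $x_i\in I$ with disjoint windows in $I$. Put $h_i=w_{x_i,b}$, $T_i=S_n(h_i)$ and $G_i=n^{1/2}B_n(h_i)$. Let $|\lambda|\le1$ with $\lambda^2N=c'\log n$, and set

$$\Psi(\lambda)=\int(e^{\lambda w}-1-\lambda w-\tfrac12\lambda^2w^2).$$

With $\alpha_i=E(e^{\lambda h_i(X_1)}-1)=O(|\lambda|b^k)$, we have

$$\log Ee^{\lambda T_i}=n\{\log(1+\alpha_i)-\lambda Eh_i(X_1)\}.$$

Expanding the logarithm and using the uniform continuity of $f$, we get

$$\kappa_i:=\log\frac{Ee^{\lambda T_i}}{Ee^{\lambda G_i}}=N\{f(x_i)\Psi(\lambda)+o(|\lambda|^3)\},\tag{25}$$

uniformly in $i$.

Let $\bar T$ be the average of the $m$ variables $e^{\lambda T_i}/Ee^{\lambda T_i}$, and define $\bar G$ likewise. Each of these variables has mean one and second moment at most $e^{C\lambda^2N}$. The covariance of two distinct terms of $\bar T$ is

$$\Big\{\frac{1+\alpha_i+\alpha_j}{(1+\alpha_i)(1+\alpha_j)}\Big\}^n-1=O(\lambda^2Nb^k).$$

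The same bound holds for $\bar G$, since $\operatorname{Cov}(G_i,G_j)=O(Nb^k)$. Hence $\bar T$ and $\bar G$ are both $1+O_p(b^{k/2}n^{Cc'})$.

Termwise comparison gives $\bar T\le\bar G\exp\{|\lambda|d_n(b)-\min_i\kappa_i\}$. For small $c'$, therefore,

$$|\lambda|\,d_n(b)\ge\min_i\kappa_i-O_p(b^{k/2}n^{Cc'}).\tag{26}$$

For (a), note that $\Psi(1)+\Psi(-1)>0$. Choose $\lambda=\pm1$ with $\Psi(\lambda)>0$. Then (25) and (26) give the assertion.

For (b), give $\lambda$ the sign of $\int w^3$. Since $\lambda\to0$, (25) gives $\kappa_i\ge c|\lambda|^3N=cc'|\lambda|\log n$. Also $b^{k/2}N^{1/2}=n^{1/2-k\delta}$ is a negative power of $n$. So the last term of (26) is $o_p(|\lambda|)$ when $c'$ is small. ∎

PROOF OF (c). Take a smooth real function $\psi$ of bounded support such that $\hat\psi(\omega)=O(|\omega|^k)$ at the origin and $\hat\psi\ne0$ on $1\le|\omega|\le2$. The $k$th power of the Laplacian applied to a narrow bump will do. For a large constant $K$, put

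$$\rho=(Kn)^{1/k},\qquad v=w(\cdot/b)*\rho^k\psi(\rho\,\cdot),\qquad\tau^2=b^k(b\rho)^{-2s}.$$

Then $\int v=0$. By (24), with constants independent of $K$,

$$\int v^2\ge c\tau^2,\qquad\sup|\hat v|^2\le C\tau^2/(Kn),\qquad\int|\nabla v|^2\le C\rho^2\tau^2.\tag{27}$$

Regard $T(x)=S_n(v(x-\cdot))$ and $G(x)=n^{1/2}B_n(v(x-\cdot))$ as elements of $L^2([\frac14,\frac34]^k)$. Since $v$ is an integral of translates of $w(\cdot/b)$, we have $\|T-G\|\le Cd_n(b)$ for large $n$.

By $C_1$ and (27), the covariance operator of $G$ has trace $\mathrm{tr}\ge cn\tau^2$ and largest eigenvalue $\ell\le C\tau^2/K$. The product formula for the Laplace transform gives

$$E\exp\{-\|G\|^2/(2\ell)\}\le\exp\{-\tfrac12(\log2)\,\mathrm{tr}/\ell\}.$$

By the inequalities of Markov and Anderson, there is a constant $c_3>0$, independent of $K$, such that

$$P[\|G-y\|\le2c_3n^{1/2}\tau]\le e^{-cKn}\quad\text{for every fixed }y.\tag{28}$$

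Divide $I$ into congruent cubes, their number being of order $K^2n$. Move each observation in $I$ to the center of its cube. Let $T'$ be the resulting field, centered at its own mean. By independence and (27),

$$E\|T-T'\|^2\le Cn(K^2n)^{-2/k}\rho^2\tau^2=CK^{-2/k}n\tau^2.$$

Choose $K$ so large that $\|T-T'\|\le c_3n^{1/2}\tau$ with probability at least $1-\varepsilon$.

The field $T'$ is determined by the counts in the cubes, so it takes at most $(CK^2)^n$ values. For large $K$, (28) shows that with probability tending to one, $G$ is farther than $2c_3n^{1/2}\tau$ from all of them. When both events occur,

$$d_n(b)\ge cn^{1/2}\tau=cK^{-s/k}N^{1/2-s/k}.\qquad∎$$

For smooth $w$ of bounded support, $\|w_{x,b}\|_{k,1}$ is bounded when $b\le1$. So part (a) shows that, for continuous $f$, the logarithm is necessary in (5) as well as in (21).

The order $k$ in Theorem 1 is also necessary, and below that order our coupling still has the best rate on Hölder balls. Let $H_s$ consist of the functions on $I$ whose derivatives up to order $l=\lceil s\rceil-1$ are bounded by one, with those of order $l$ Hölder continuous with exponent $s-l$ and constant one.

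THEOREM 4. *Assume $C_1$, and let $k/2<s<k$. The coupling of Section 3 satisfies*

$$P\big[\sup_{H_s}|D_n|>C(n^{1-s/k}+t)\big]\le e^{-t},\qquad t\ge0.$$

*For every sequence of couplings, $P[\sup_{H_s}|D_n|\ge cn^{1-s/k}]\to1$.*

PROOF. Let $J$ be the least integer with $2^{kJ}\ge n$. By Taylor's formula, (14) holds for $h\in H_s$ with $2^{-js}$ in place of $\nu(Q)$. Outside an event of probability $Ce^{-L}$, we have $\Pi(I)\le C(n+L)$, and at every level $j$ the sums $\sum|e_Q|$ and $\sum|\zeta_Q|$ are at most $C(2^{kj}+L)$. Then (12) bounds $\sup_{H_s}|R|$ by a constant times

$$L+\sum_{0\le j<J}2^{-js}(2^{kj}+L)+2^{-Js}(n+L)+\sum_{j\ge J}2^{-js}(n2^{-kj})^{1/2}(2^{kj}+L).$$

Since $k/2<s<k$, this is at most $C(n^{1-s/k}+L)$. The first assertion follows from (13).

For the second, consider the cubes of level $J+1$. There are at least $2n$ of them. Fix two smooth bumps with disjoint supports in the interior of $I$. On each cube $Q$, rescale a linear combination of the bumps with a unit coefficient vector, chosen so that its integral against $f$ is zero. Multiply by $c2^{-Js}$ to obtain $h_Q$. For small $c$, every sum of the $h_Q$ with coefficients in $\{-1,0,1\}$ belongs to $H_s$.

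The variables $n^{1/2}B_n(h_Q)$ are independent, with standard deviations of order $n^{-s/k}$. With probability tending to one, three quarters of them exceed $cn^{-s/k}$ in modulus. At least half of the cubes contain no observation, and on these $S_n(h_Q)=0$. Summing the $h_Q$, with suitable signs, over the cubes that have both properties gives the lower bound. ∎

We end with the usual radial weight functions, which are multiples of $(1-|x|^2)_+^a$ with $a>0$. The Fourier transform is a multiple of $|\omega|^{-a-k/2}J_{a+k/2}(|\omega|)$, where $J_{a+k/2}$ is the Bessel function. So (18) and (24) hold with $s=a+\frac12$.

If $k<2a+1$, the one-dimensional rate (23) holds. This covers the biweight function for $k\le4$ and the triweight function for $k\le6$. If $k>2a+1$ and $b=n^{-\delta}$ with $0<\delta<1/k$, the best error for $Y_n$ lies between the orders $(nb^k)^{-s/k}$ and $(nb^k)^{-s/k}(\log n)^{1/2}$. Thus for $k\ge2$ the exponent in $C_3$ cannot be lowered. For $k=1$ the same follows from part (c) applied to a cut-off of the chirp $|x|^p\sin(1/|x|)$, whose transform satisfies (24) with $s=p/2+\frac14$ by stationary phase, for $0<p<\frac12$.

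In the borderline case $k=2a+1$, which includes Epanechnikov's function in three dimensions, (20) gives $(nb^k)^{-1/2}(\log n)^{3/2}$. We have not determined whether the extra factor $(\log n)^{1/2}$ is needed there or in (22).
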